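# A Short Proof of the Minimum Variance Theorem for Semi-Supervised Learning with Risk Rewrite

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk rewriting lets semi-supervised learning (SSL) use unlabeled data without cluster or manifold assumptions. Hirose, Irobe and Kanamori (2026) determined the smallest variance of a linear rewritten risk, using several matrix expansions whose extra terms cancel at the end. We give a self-contained proof that consists of one change of variables and one completed square. It is the classical control variate calculation, with the supervised estimator taken as the origin. The same argument covers finite unlabeled samples, singular covariance matrices and symmetric losses, and it gives the exact variance gap to PNU learning without assuming equal covariances.

## 1 Introduction

Labels are costly in many classification tasks, while unlabeled inputs are plentiful. SSL aims to make use of both. Its most common forms, consistency regularization and self-training, presuppose a link between the labels and the geometry of the inputs, and they can fail when that link is absent (see Chapelle et al., 2006).

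**Risk Rewriting.** Unlabeled data can instead be used to estimate the risk itself. Du Plessis et al. (2014) did so for positive-unlabeled (PU) learning. Sakai et al. (2017) introduced PNU learning, which mixes such risks with the supervised risk, and optimized its variance for binary classification with a symmetric loss. Hirose et al. (2026), abbreviated HIK below, considered all linear rewritings for any number of classes. Their main theorem (HIK Theorem 3) gives the minimum variance in closed form.

**Control Variates.** Adding a mean-zero term to an estimator and choosing its coefficients by least squares is a standard device in simulation (Lavenberg and Welch, 1981; Szechtman, 2006). For stratified samples it appears as the combined regression estimator (Cochran, 1977, Chapter 7). Schmutz et al. (2023) applied it to SSL risks and found the optimal scalar coefficient, and Angelopoulos et al. (2023) tune a similar coefficient in prediction-powered inference. The mechanism of our proof belongs to this literature. What we add is its application to the HIK family, where it removes most of the algebra.

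**Limitations of the Existing Proof.** The only earlier proof of the theorem that we know is that of HIK. It expands the variance around an estimator that plays no role in the answer, so extra terms must be computed twice and then cancelled. A second computation, with a case distinction, is needed for symmetric losses.

This paper makes three contributions.

- We prove the minimum variance theorem from the definitions in two displays (Section 3.1). This proof uses no cited result and no later part of the paper.
- We remove the theorem's two hypotheses, namely infinite unlabeled data and an invertible covariance matrix (Section 3.2).
- We recover the companion theorems of HIK from the same two displays, with proofs in Appendix A.

## 2 Problem setting

There are $k$ classes, with priors $\theta_m>0$ and class-conditional densities $p_m$ for $m\in[k]=\{1,\dots,k\}$. We observe $n_m$ points from each $p_m$ and $n_U$ unlabeled points from $p=\sum_m\theta_mp_m$, all independent.

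**Risk Definitions.** Fix a loss $l$ and a predictor $g$ in a class $\mathcal G$. Collect the losses for all labels in the vector
$$\boldsymbol\ell(x):=\bigl(l(g(x),1),\dots,l(g(x),k)\bigr)^T .$$
Under $p_m$, let this vector have mean $\mathbf r_m=(R_{mj})_j$ and covariance matrix $C_m$. As in HIK, these moments are taken to be finite. Under $p$, denote them by $\mathbf r_U=(R_{Uj})_j$ and $C_U$. A hat denotes the corresponding sample average. The risk to be estimated is $R=\sum_m\theta_mR_{mm}$.

Let $\mathbf e_m$ be the $m$-th unit vector and $\mathbf 1=\sum_m\mathbf e_m$. Put
$$w_m:=\frac{\theta_m^2}{n_m},\qquad V_0:=\sum_m w_m(C_m)_{mm},\qquad \mathbf u:=\sum_m w_mC_m\mathbf e_m,\qquad S:=\sum_m w_mC_m .$$

### 2.1 Revisiting the Minimum Variance Theorem

For $\boldsymbol a\in\mathbb R^k$, the linear risk estimator of HIK is
$$\hat R^{\boldsymbol a}_{lin}:=\sum_m\theta_m\hat R_{mm}+\sum_{m,j}\theta_m\Bigl(\frac{a_j}{\theta_j}-1\Bigr)\hat R_{mj}-\sum_j\Bigl(\frac{a_j}{\theta_j}-1\Bigr)\hat R_{Uj}.$$
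It is unbiased for $R$ because $\mathbf r_U=\sum_m\theta_m\mathbf r_m$.

**Theorem 1 (Minimum variance; HIK Theorem 3).** *If $S$ is invertible, then in the limit $n_U\to\infty$,*
$$\min_{\boldsymbol a\in\mathbb R^k}\operatorname{Var}\bigl[\hat R^{\boldsymbol a}_{lin}\bigr]=V_0-\mathbf u^TS^{-1}\mathbf u .$$

Here $V_0$ is the variance of the supervised estimator $\sum_m\theta_m\hat R_{mm}$, so $\mathbf u^TS^{-1}\mathbf u$ measures the benefit of the unlabeled data.

## 3 Our proposed proof: Centering at the Supervised Risk

In this section, we prove Theorem 1 and then draw further consequences from the identity behind it.

### 3.1 Minimum variance calculation

**Proof of Theorem 1.** Set $t_j:=1-a_j/\theta_j$. As $\boldsymbol a$ ranges over $\mathbb R^k$, so does $\mathbf t$, and the estimator reads
$$\hat R^{\boldsymbol a}_{lin}=\sum_m\theta_m(\mathbf e_m-\mathbf t)^T\hat{\mathbf r}_m+\mathbf t^T\hat{\mathbf r}_U .\tag{1}$$
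The $k+1$ summands are independent, and the last has variance $\mathbf t^TC_U\mathbf t/n_U\to0$. Since $\hat{\mathbf r}_m$ has covariance $C_m/n_m$, the limiting variance is
$$\begin{aligned}\sum_m w_m(\mathbf e_m-\mathbf t)^TC_m(\mathbf e_m-\mathbf t)&=V_0-2\,\mathbf t^T\mathbf u+\mathbf t^TS\,\mathbf t\\&=V_0-\mathbf u^TS^{-1}\mathbf u+(\mathbf t-S^{-1}\mathbf u)^TS\,(\mathbf t-S^{-1}\mathbf u).\end{aligned}\tag{2}$$
The last term is non-negative, because $S$ is a positive combination of covariance matrices, and it vanishes at $\mathbf t=S^{-1}\mathbf u$. ∎

**Comparison with the original proof.** The left side of (2) is the variance formula of HIK Theorem 2 in different coordinates. HIK expand it around $\boldsymbol a=\mathbf 0$, which is $\mathbf t=\mathbf 1$. This requires six auxiliary objects ($Q,\mathbf d_m,A,\mathbf b,c,\mathbf v$ in their notation), a first-order condition, three steps of matrix algebra and a final subtraction. The expression $\mathbf 1^TS\mathbf 1-2\,\mathbf 1^T\mathbf u$ arises twice there and cancels.

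By (2), that expression is just the variance at $\mathbf t=\mathbf 1$ minus the variance at $\mathbf t=\mathbf 0$. It never appears if we expand around the supervised estimator $\mathbf t=\mathbf 0$. The coefficients of the quadratic are then exactly the quantities $V_0,\mathbf u,S$ in the statement. In the language of control variates, $\mathbf t$ multiplies the mean-zero vector $\hat{\mathbf r}_U-\sum_m\theta_m\hat{\mathbf r}_m$.

From now on we write $\hat R_{\mathbf t}$ for the estimator (1), and $\mathbf t^*:=S^{-1}\mathbf u$ when $S$ is invertible. The notation $n_U=\infty$ means that $\hat{\mathbf r}_U$ is replaced by $\mathbf r_U$.

### 3.2 Finite Unlabeled Data and Singular Covariances

Neither hypothesis of Theorem 1 is essential. Let $M:=S+C_U/n_U$, with $M=S$ when $n_U=\infty$. For a nonempty $J\subseteq[k]$, let $\mathbf u_J$ and $M_J$ be the subvector and principal submatrix indexed by $J$. The superscript $+$ denotes the Moore–Penrose inverse.

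**Theorem 2 (General minimum variance).** *For every $1\le n_U\le\infty$ and every nonempty $J\subseteq[k]$,*
$$\min_{\mathbf t:\ t_j=0\ (j\notin J)}\operatorname{Var}\bigl[\hat R_{\mathbf t}\bigr]=V_0-\mathbf u_J^TM_J^{+}\mathbf u_J ,$$
*and the minimum is attained at $\mathbf t_J=M_J^+\mathbf u_J$.*

The choice $J=[k]$ extends Theorem 1. The choice $J=[k-1]$ will handle symmetric losses.

### 3.3 Characterization of all linear rewritings

HIK define $S_{lin}$ as the set of expressions $\sum_m\mathbf c_m^T\mathbf r_m(g)+\mathbf t^T\mathbf r_U(g)$, with $\mathbf c_m,\mathbf t\in\mathbb R^k$, that equal $R(g)$ for every $g\in\mathcal G$. Each expression gives an estimator when the means are replaced by sample averages.

**Assumption 1 (Linear independence).** *The $k^2$ functions $g\mapsto R_{mj}(g)$ are linearly independent on $\mathcal G$.*

**Theorem 3 (Parametrization; HIK Theorem 1).** *Under Assumption 1, the estimators arising from $S_{lin}$ are exactly the $\hat R_{\mathbf t}$ with $\mathbf t\in\mathbb R^k$.*

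Under this assumption, the minimum in Theorem 1 is therefore a minimum over all of $S_{lin}$. The vector $\mathbf t$ of unlabeled coefficients also occurs in HIK's proof of this result, where it is eliminated in favor of $\boldsymbol a$.

### 3.4 Comparison with Supervised and PNU Learning

For $k=2$, PNU learning uses the estimators
$$\hat R^\eta_{\rm PNPU}=\theta_1\hat R_{11}+(1-\eta)\theta_2\hat R_{22}-\eta\theta_1\hat R_{12}+\eta\hat R_{U2}$$
and $\hat R^\eta_{\rm PNNU}$, which is obtained by exchanging the two classes. Following HIK, we allow every $\eta\in\mathbb R$. By (1), these two families are the coordinate axes $\mathbf t=\eta\mathbf e_2$ and $\mathbf t=\eta\mathbf e_1$. Write $\mathbf w=(w_m)_m$ and $W=\sum_mw_m$.

**Theorem 4 (Variance comparison).** *Let $n_U=\infty$ and let $S$ be invertible.*

1. *If $C_m=C$ for all $m$, then $\mathbf t^*=\mathbf w/W$ and $\mathbf u^TS^{-1}\mathbf u=\mathbf w^TC\mathbf w/W$.*
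2. *If $k=2$, the smallest PNPU and PNNU variances exceed the minimum in Theorem 1 by, respectively,*
$$(t_1^*)^2\,\frac{\det S}{S_{22}}\qquad\text{and}\qquad(t_2^*)^2\,\frac{\det S}{S_{11}} .$$

Thus one of the two families attains the overall minimum exactly when $t_1^*t_2^*=0$.

HIK consider a common covariance $C$ with diagonal entries $\rho_1>0$ and off-diagonal entries $\rho_2<0$. Part 1 then gives their Theorem 4:
$$\mathbf u^TS^{-1}\mathbf u=(\rho_1-\rho_2)\frac{\sum_mw_m^2}{W}+\rho_2W\le(\rho_1-\rho_2)\max_mw_m+\rho_2W .$$
The gaps in part 2 become $w_i^2(\rho_1^2-\rho_2^2)/(W\rho_1)$ for $i=1,2$, as in their Theorem 5. The dominance inequality in that theorem holds for any $S$, since both axes lie in $\mathbb R^2$.

## 4 Symmetric Loss Case

A loss is *symmetric* if $\mathbf 1^T\boldsymbol\ell(x)$ equals one constant $\alpha$ for all $x$ and $g$. The 0-1 loss is an example. In this case $C_m\mathbf 1=\mathbf 0$, so $S$ is singular, and Assumption 1 is replaced by the following.

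**Assumption 2.** *The constant function $1$ and the functions $g\mapsto R_{mj}(g)$, for $m\in[k]$ and $j\in[k-1]$, are linearly independent on $\mathcal G$.*

Let $\check C_m$ be $C_m$ with its last row and column deleted. With $\mathbf e_m$ and $\mathbf 1$ taken in $\mathbb R^{k-1}$, put
$$\check S:=\sum_mw_m\check C_m,\qquad\check{\mathbf u}:=\sum_{m<k}w_m\check C_m\mathbf e_m-w_k\check C_k\mathbf 1 .$$

**Theorem 5 (Symmetric loss; cf. HIK Theorems 6, 8 and 9).** *For a symmetric loss, $\hat R_{\mathbf t+s\mathbf 1}=\hat R_{\mathbf t}$ for all $s\in\mathbb R$. Moreover:*

1. *Under Assumption 2, the estimators arising from $S_{lin}$ are exactly the $\hat R_{\mathbf t}$ with $t_k=0$.*
2. *If $n_U=\infty$ and $\check S$ is invertible, then $\min_{\mathbf t}\operatorname{Var}[\hat R_{\mathbf t}]=V_0-\check{\mathbf u}^T\check S^{-1}\check{\mathbf u}$.*
3. *If $k=2$, the PNPU family and the PNNU family both equal $\{\hat R_{\mathbf t}:\mathbf t\in\mathbb R^2\}$.*

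Symmetry makes one direction of $\mathbf t$ redundant, and no new minimization is needed.

## 5 Relationship between variance and generalization

For completeness, we also derive the generalization bound of HIK from (1). The argument by covering and Bernstein's inequality is theirs. The representation (1) only shortens the bookkeeping.

Fix $\mathbf t$, and let $\hat g$ and $g^*$ minimize $\hat R_{\mathbf t}$ and $R$ over $\mathcal G$. Take a $\nu$-cover of $\mathcal G$ in the supremum norm with $N$ elements, and let $\sigma^2$ be the largest variance of $\hat R_{\mathbf t}(g')$ over its elements $g'$.

**Theorem 6 (Generalization bound; cf. HIK Theorem 10).** *Let $n_U=\infty$ and $0<\delta<1$. Suppose that $0\le l\le c_l$ and that $l$ is $L$-Lipschitz in the prediction for the supremum norm. Put $\kappa:=\max_m\|\mathbf e_m-\mathbf t\|_1$, $H:=\kappa c_l\max_m(\theta_m/n_m)$ and $\Lambda:=\ln(2N/\delta)$. With probability at least $1-\delta$,*
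$$R(\hat g)-R(g^*)\le4\kappa L\nu+\sqrt{8\sigma^2\Lambda}+\tfrac43H\Lambda .$$

If $\max_j|t_j|\le c_{\boldsymbol a}$, then $\kappa\le1+kc_{\boldsymbol a}\le k(1+c_{\boldsymbol a})$, which gives the constants stated by HIK.

## 6 Conclusions

When a linear rewritten risk is parametrized by its unlabeled coefficients, the minimum variance theorem follows from a single completed square. Finite unlabeled data adds $C_U/n_U$ to the quadratic form, PNU learning restricts it to the coordinate axes, and a symmetric loss gives it a null direction. These variance formulas concern a fixed predictor and fixed coefficients. They do not account for the cost of estimating the optimal coefficients from data.

## References

- A. N. Angelopoulos, J. C. Duchi and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
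- O. Chapelle, B. Schölkopf and A. Zien, editors. *Semi-Supervised Learning*. MIT Press, 2006.
- W. G. Cochran. *Sampling Techniques*, third edition. Wiley, 1977.
- M. C. du Plessis, G. Niu and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NIPS*, 2014.
- Y. Hirose, H. Irobe and T. Kanamori. Generalized distribution-free semi-supervised learning with risk rewrite. *UAI*, 2026. arXiv:2607.11947.
- S. S. Lavenberg and P. D. Welch. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Science*, 27(3):322–335, 1981.
- T. Sakai, M. C. du Plessis, G. Niu and M. Sugiyama. Semi-supervised classification based on classification from positive and unlabeled data. *ICML*, 2017. arXiv:1605.06955.
- H. Schmutz, O. Humbert and P.-A. Mattei. Don't fear the unlabelled: Safe semi-supervised learning via debiasing. *ICLR*, 2023. arXiv:2203.07512.
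- R. Szechtman. A Hilbert space approach to variance reduction. In *Handbooks in Operations Research and Management Science: Simulation*, Chapter 10. Elsevier, 2006.

## Appendix

### A Omitted Proofs

**Proof of Theorem 2.** Let $\mathbf t$ vanish outside $J$ and write $\mathbf z=\mathbf t_J$. Adding the unlabeled variance $\mathbf t^TC_U\mathbf t/n_U$ to the first line of (2), which uses no inverse, gives
$$\operatorname{Var}[\hat R_{\mathbf t}]=f(\mathbf z):=V_0-2\,\mathbf z^T\mathbf u_J+\mathbf z^TM_J\mathbf z .$$
If $M_J\mathbf z=\mathbf 0$, then $f(s\mathbf z)=V_0-2s\,\mathbf z^T\mathbf u_J$. This is a variance for every real $s$, so $\mathbf z^T\mathbf u_J=0$. Hence $\mathbf u_J$ is orthogonal to the kernel of the symmetric matrix $M_J$ and lies in its range. Therefore $\mathbf z^*:=M_J^+\mathbf u_J$ satisfies $M_J\mathbf z^*=\mathbf u_J$, and
$$f(\mathbf z)=V_0-\mathbf u_J^T\mathbf z^*+(\mathbf z-\mathbf z^*)^TM_J(\mathbf z-\mathbf z^*).$$
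The claim follows because $M_J$ is positive semi-definite. ∎

**Proof of Theorem 3.** Given coefficients $\mathbf c_m$ and $\mathbf t$, put $\mathbf z_m:=\mathbf c_m-\theta_m(\mathbf e_m-\mathbf t)$. By (1), the associated estimator is
$$\hat R_{\mathbf t}+\sum_m\mathbf z_m^T\hat{\mathbf r}_m .\tag{3}$$
Since $\hat R_{\mathbf t}$ is unbiased, the coefficients define a member of $S_{lin}$ if and only if
$$\sum_m\mathbf z_m^T\mathbf r_m(g)=0\quad\text{for all }g\in\mathcal G.\tag{4}$$
Under Assumption 1, this holds if and only if every $\mathbf z_m$ is zero. ∎

**Proof of Theorem 4.** In part 1 we have $S=WC$ and $\mathbf u=C\mathbf w$, which gives both formulas.

For part 2, (2) shows that the excess variance at $\mathbf t$ is $\mathbf z^TS\mathbf z$ with $\mathbf z=\mathbf t-\mathbf t^*$. Since $S$ is positive definite,
$$\mathbf z^TS\mathbf z=S_{22}\Bigl(z_2+\frac{S_{12}}{S_{22}}z_1\Bigr)^2+\frac{\det S}{S_{22}}\,z_1^2 .$$
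On the axis $\mathbf t=\eta\mathbf e_2$, we have $z_1=-t_1^*$ while $z_2$ is free, so the first square can be made zero. Exchanging the indices gives the PNNU gap. ∎

**Proof of Theorem 5.** Symmetry gives $\mathbf 1^T\hat{\mathbf r}_m=\mathbf 1^T\hat{\mathbf r}_U=\alpha$. Replacing $\mathbf t$ by $\mathbf t+s\mathbf 1$ in (1) therefore adds $s(\alpha-\sum_m\theta_m\alpha)=0$. So any one coordinate of $\mathbf t$ can be shifted to zero without changing the estimator. For $k=2$, this is part 3.

For part 2, shift $t_k$ to zero and apply Theorem 2 with $J=[k-1]$. Here $M_J=\check S$. Since $C_k\mathbf 1=\mathbf 0$, the first $k-1$ entries of $C_k\mathbf e_k$ form the vector $-\check C_k\mathbf 1$, so $\mathbf u_J=\check{\mathbf u}$.

For part 1, every $\hat R_{\mathbf t}$ arises from $S_{lin}$ by unbiasedness. Conversely, write the estimator of a member of $S_{lin}$ in the form (3). Symmetry gives
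$$\sum_m\mathbf z_m^T\mathbf r_m=\sum_m\sum_{j<k}(z_{mj}-z_{mk})R_{mj}+\alpha\sum_mz_{mk},$$
and the same identity holds with hats. By (4) and Assumption 2, all the coefficients $z_{mj}-z_{mk}$ and the constant term on the right are zero. The identity with hats then shows that (3) equals $\hat R_{\mathbf t}$, and we may shift $t_k$ to zero. ∎

**Proof of Theorem 6.** We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2): if $Z$ is a sum of independent centered variables, each at most $H$ in absolute value, and $\operatorname{Var}[Z]\le\sigma^2$, then
$$P(|Z|>\epsilon)\le2\exp\Bigl(-\frac{\epsilon^2}{2\sigma^2+2H\epsilon/3}\Bigr)\qquad(\epsilon>0).$$
By (1) and unbiasedness,
$$Z(g):=\hat R_{\mathbf t}(g)-R(g)=\sum_m\theta_m(\mathbf e_m-\mathbf t)^T\bigl(\hat{\mathbf r}_m(g)-\mathbf r_m(g)\bigr).$$
A labeled point $x$ of class $m$ contributes the centered term $(\theta_m/n_m)(\mathbf e_m-\mathbf t)^T(\boldsymbol\ell(x)-\mathbf r_m)$, whose absolute value is at most $H$. The choice $\epsilon:=\sqrt{2\sigma^2\Lambda}+\frac23H\Lambda$ satisfies $\epsilon^2\ge\Lambda(2\sigma^2+2H\epsilon/3)$. By a union bound, $|Z|\le\epsilon$ on the whole cover with probability at least $1-2Ne^{-\Lambda}=1-\delta$.

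Moving $g$ by at most $\nu$ changes each entry of $\hat{\mathbf r}_m-\mathbf r_m$ by at most $2L\nu$, and hence changes $Z$ by at most $2\kappa L\nu$. On the event above, $\hat R_{\mathbf t}(\hat g)\le\hat R_{\mathbf t}(g^*)$ gives
$$R(\hat g)-R(g^*)\le Z(g^*)-Z(\hat g)\le2\epsilon+4\kappa L\nu ,$$
which is the stated bound. ∎
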